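# Non-Myopic Gibbs Scheduling of Weak Sensors for Tracking a Gauss–Markov Process: The Worst-Case Critical Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chattopadhyay and Mitra select active sensors by Gibbs sampling, and do so myopically when the tracked process is correlated in time. We run the sampler on whole schedules, with the accumulated filtering error as its energy, and ask how cold it can be while still mixing rapidly. Suppose that $N$ sensors track a $q$-dimensional stationary Gauss–Markov process with one-step correlation at most $a<1$ over $T$ slots. Each node forms the MMSE estimate from the measurements that a fixed communication pattern delivers to it. Put $L=\log(2NTq)$, and let every sensor have signal-to-noise ratio at most $s\le c/L^3$. We prove that the relaxation time is at most $2(NT)^{3/2}$, for every activation price, whenever the inverse temperature satisfies $\beta\le c(1-a)/(s^2L)$. This order is optimal in the worst case. An explicit network with $s\asymp N^{-1/2}$ and $T\ge1/(1-a)$ has relaxation time $e^{\Omega(N^{1/4})}$ at a suitable price once $\beta\ge C(1-a)/(s^2\log N)$. The upper bound comes from a general mixing theorem for non-quadratic convex energies that satisfy a holomorphy condition. We show that convexity and small coordinate curvature alone do not suffice.

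## I. Introduction

A sensor network saves energy by activating only some of its sensors in each slot. Chattopadhyay and Mitra [1] draw the active set from a Gibbs distribution whose energy is the mean-squared error plus a price per sensor. Nodes that share a random seed can all run this sampler and agree on its output. For a Markov process, however, a measurement also affects later errors, and the sampler of [1] ignores this effect.

The direct remedy is to sample the entire schedule, charging it the total tracking error. The resulting energy has interactions of every order, across sensors and across time. A large inverse temperature $\beta$ is needed for accuracy, but it may trap the chain. We determine, up to a constant factor, the worst-case largest $\beta$ at which this sampler mixes rapidly when the sensors are weak.

### A. Related Literature

The convergence bound in [1] is a contraction factor $1-e^{-\beta N\Delta}/N^N$ per $N$ steps, where $\Delta$ is the range of the energy. It gives no polynomial guarantee at any temperature. Convex relaxations [2], [3] offer a different route to good schedules; our subject is the sampler.

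Spectral independence [4] reduces rapid mixing to covariance bounds. The closest criterion that we know for non-quadratic energies is due to Anari, Jain, Koehler, Pham and Vuong [5]. It requires the Hessian of the multilinear extension to have small operator norm. Large Hessians of the convex sign have been treated for quadratic energies [6]–[9]. In particular, Mikulincer and Sohn [8] allow one large outlier, and Guo, Spielman and Zhang [9] give a one-sided spectral condition on the entrywise hyperbolic tangent of the interaction matrix. The filtering error is not quadratic, and its Hessian can have many large eigenvalues.

Our proofs borrow several ideas:

- duplicated spins [10], and the log-concave mixture argument of Bauerschmidt and Bodineau [11];
- majorants for a Hamilton–Jacobi flow [12], and the Combes–Thomas estimate [13];
- trace exponentials [14] and localization [15] (see [16], [17] for matrix concentration under $\ell_\infty$-independence).

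The slow example is a mean-field relative of the localization of integer-valued Gaussian fields [18]. Its logarithm resembles the one in lattice smoothing [19].

### B. Our Contribution

1. For $s\le c/L^3$, the non-myopic sampler mixes rapidly up to $\beta\asymp(1-a)/(s^2L)$. This covers i.i.d. and Gauss–Markov processes, with centralized or distributed MMSE estimation. Even for an i.i.d. process, the criterion of [5] can fail beyond $\beta\asymp1/s$.
2. We derive this from a theorem on convex energies whose partial derivatives are bounded on suitable complex balls. It needs no bound on the rank of the Hessian, and allows its norm to be large.
3. We construct a time-invariant network that attains the threshold, including the logarithm and the factor $1-a$.
4. We show that a smooth convex energy can mix slowly even when its curvature along every coordinate is polynomially small.

### C. Organization

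Section II gives the model. Section III states the results for tracking, Section IV the general theorem, and Section V the lower bounds. Section VI concludes. The longer proofs are in the appendices.

## II. System Model

### A. Network, data and sensing model

The process $X(t)\in\mathbb R^q$ is stationary and Gaussian, with
$$X(1)\sim\mathcal N(0,I),\qquad X(t+1)=FX(t)+w(t),\qquad w(t)\sim\mathcal N(0,I-FF^{\mathsf T}),$$
where $\|F\|\le a<1$. Every centered stationary Gauss–Markov process with nonsingular driving noise has this form after whitening. The i.i.d. model is the case $a=0$.

If sensor $k$ is active in slot $t$, it measures $z_k(t)=H_kX(t)+v_k(t)$ with $v_k(t)\sim\mathcal N(0,I)$. The noises and $X(1)$ are independent. We assume the signal-to-noise bound
$$\operatorname{tr}(H_k^{\mathsf T}H_k)\le s,\qquad 1\le k\le N .$$
A schedule is a vector $B=(B_k(t))\in\{0,1\}^n$, where $n=NT\ge2$. We write $L=\log(2nq)$. The symbols $c,C$ denote positive absolute constants.

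### B. The estimation problem

For each node $i$ and slot $t$, fix a set $\mathcal I_i(t)$ of pairs $(k,\tau)$ with $\tau\le t$. These index the measurements that would have reached node $i$ by time $t$. The node forms the MMSE estimate $\hat X^{(i)}(t)$ from the active ones. If $\mathcal I_i(t)$ contains all such pairs, this is the centralized Kalman filter. Other choices describe one-hop exchange or flooding with delay.

For a weight $0\preceq W\preceq I$, which can undo the whitening up to scale, put
$$f(B)=\frac1N\sum_{i=1}^N\sum_{t=1}^T\mathbb E\,\big|W^{1/2}\big(X(t)-\hat X^{(i)}(t)\big)\big|^2 .$$
For $0<\bar N<N$, we minimize over random schedules that are independent of the data:
$$\mathrm{OPT}=\min\ \tfrac1T\,\mathbb E f(B)\quad\text{s.t.}\quad\tfrac1T\,\mathbb E\|B\|_1\le\bar N.\tag{P1}$$

### C. The sampler

For a price $\lambda\in\mathbb R$, let $h(B)=f(B)+\lambda\|B\|_1$ and $\pi_\beta(B)\propto e^{-\beta h(B)}$.

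**Algorithm 1.** Repeatedly choose a pair $(k,t)$ uniformly, and redraw $B_k(t)$ from its conditional law under $\pi_\beta$ given all other entries.

For $T=1$ this is the basic sampler of [1]. It uses no measurements, so a shared seed gives all nodes the same schedule. We write $t_{\rm rel}$ for the reciprocal of its spectral gap.

## III. Rapid Mixing for Weak Sensors

### A. The main result

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $1/n\le\gamma\le1/2$, and suppose that*
$$s\le\frac{c\gamma}{L^3},\qquad 0<\beta\le\frac{c\gamma^2(1-a)}{s^2L}.\tag{1}$$
*Then Algorithm 1 has $t_{\rm rel}\le2n^{1+\gamma}$ for every $\lambda$ and every choice of the sets $\mathcal I_i(t)$.*

*Proof.* See Section IV-A. ∎

**Remark 1.** Since $\min\pi_\beta\ge2^{-n}e^{-\beta\Delta}$, where $\Delta$ is the range of $h$, the chain is within total variation $\varepsilon$ of $\pi_\beta$ after $2n^{1+\gamma}(n+\beta\Delta+\log(1/\varepsilon))$ steps from any start. If $n\ge8$ and (1) holds with $\gamma=1/\log n$, then $t_{\rm rel}=O(n)$.

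**Remark 2.** Take $T=q=W=1$ and about $1/s$ identical sensors. Each pair interacts with strength of order $\beta s^2$, so the Hessian in [5] has norm of order $\beta s$. Theorem 1 allows this norm to be of order $1/(sL)$.

### B. The constrained problem

**Theorem 2.** *For every $\beta>0$ there is a $\lambda\in\mathbb R$ for which $\pi_\beta$ meets the constraint of (P1) with equality and*
$$\tfrac1T\,\mathbb E_{\pi_\beta}f\le\mathrm{OPT}+\beta^{-1}\bar N\log(eN/\bar N).$$

*Proof.* This is the usual entropy bound. The mean of $\|B\|_1$ moves continuously from $n$ to $0$ as $\lambda$ runs over $\mathbb R$, which gives $\lambda$. Activating sensors never increases $f$, so some optimal law also meets the constraint with equality. Compare it with $\pi_\beta$, which minimizes $\mathbb Eh$ minus $\beta^{-1}$ times the entropy. By subadditivity and concavity, the entropy of $\pi_\beta$ is at most $T\bar N\log(eN/\bar N)$. ∎

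**Remark 3.** One activation reduces $f$ by $O(s/(1-a))$, by Lemma 1 below. At the largest $\beta$ in (1), with $\gamma$ fixed, the loss per activation is $O(sL\log(eN/\bar N))$ times this scale.

## IV. Gibbs Sampling with Convex Holomorphic Energies

### A. The general theorem

Let $A_1,\dots,A_n$ be real positive semidefinite $d\times d$ matrices with $\|A_j\|\le s$. For $x\in[0,1]^n$ and $z\in\mathbb C^n$, define
$$M(x)=I+\sum_jx_jA_j,\qquad\|z\|_x=\Big\|M(x)^{-1/2}\Big(\sum_jz_jA_j\Big)M(x)^{-1/2}\Big\|.$$
Call a convex function $V:[0,1]^n\to\mathbb R$ *$(s,G,d)$-regular* if, for some such matrices, it extends holomorphically to a neighborhood of
$$\{x+z:\ x\in[0,1]^n,\ \|z\|_x\le1/2\}$$
and satisfies $|\partial_jV|\le G$ on this set for all $j$.

**Lemma 1.** *The error $f$ extends to an $(s,\,100s/(1-a),\,d)$-regular function with $d\le n^2q$.*

*Proof.* See Appendix A. ∎

For a fully supported law $\mu$ on $\{0,1\}^n$ or $\{\pm1\}^n$, let $\mu_\zeta(x)\propto\mu(x)e^{\zeta\cdot x}$ denote its tilts. We call $\mu$ *$\chi$-independent* if
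$$\operatorname{Var}_{\mu_\zeta}(u\cdot x)\le\chi\sum_ju_j^2\operatorname{Var}_{\mu_\zeta}(x_j)\qquad\text{for all }u,\zeta\in\mathbb R^n .$$
This is spectral independence under all external fields.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $1/n\le\gamma\le1/2$, and let $V$ be $(s,G,d)$-regular with $s,G>0$ and*
$$s\log^3(2nd)\le c\gamma,\qquad Gs\log(2nd)\le c\gamma^2.\tag{2}$$
*Then the law $\mu\propto e^{-V}$ on $\{0,1\}^n$ is $(1+\gamma)$-independent. The Gibbs sampler for each of its tilts has $t_{\rm rel}\le2n^{1+\gamma}$.*

*Proof.* See Appendix D. ∎

Theorem 1 follows by taking $V=\beta f$. Indeed, $G=100\beta s/(1-a)$, $\log(2nd)\le3L$, and the price is a tilt.

### B. Ingredients of the proof

We need two auxiliary estimates, whose proofs are included for completeness.

**Lemma 2.** *Let $J\succeq0$ and $\max_jJ_{jj}\le\epsilon\le1/(40\log2n)$. Then the law proportional to $e^{-\sigma^{\mathsf T}J\sigma/2}$ on $\{\pm1\}^n$ is $(1+10\epsilon)$-independent.*

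*Proof.* See Appendix B. ∎

**Lemma 3.** *Let $x\in\{0,1\}^n$ have a $\chi$-independent law. Let $E_j\succeq0$ be $d\times d$ matrices with $\|E_j\|\le s$ and $\sum_j\operatorname{Var}(x_j)E_j\preceq I$. For $0<u\le2$,*
$$\mathbb P\Big(\Big\|\sum_j(x_j-\mathbb Ex_j)E_j\Big\|\ge u\Big)\le2d\,e^{-u^2/(8\chi^2s)}.$$

*Proof.* See Appendix C. ∎

**Remark 4.** The main work is to pass from quadratic energies to $V$. A Taylor expansion of $V$ does not suffice, because the cubic term can have a large Hessian at typical configurations. Conditioning two samples on their midpoint cancels all odd terms. The even remainder can still be large in value, but its gradient is small at typical points. We run the heat equation backwards to write its Boltzmann factor as an average of linear tilts, up to a tiny relative error at those points.

## V. Slow Mixing

### A. Optimality of the temperature

**Theorem 4.** *Let $m$ be a sufficiently large integer, let $\ell\ge m$ be a power of two, and let $0\le a<1$. There is a centralized model with $W=I$, $q=\ell\lceil1/(1-a)\rceil$ and $N=4m\ell$ scalar sensors with $s=1/(16m)$, together with a price $\lambda>0$, such that*
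$$t_{\rm rel}\ge N^{-1}e^{2\ell/\sqrt m}\ge N^{-1}e^{N^{1/4}}$$
*whenever $T\ge1/(1-a)$ and $\beta\ge70(1-a)/(s^2\log m)$.*

*Proof.* See Appendix E. ∎

**Remark 5.** Suppose that $\ell$ and $T$ are bounded by a fixed power of $m$. Then $L\asymp\log m$, and Theorem 1 applies to the same network for large $m$. Its transition from rapid to slow mixing therefore occurs at $\beta\asymp(1-a)/(s^2L)$. The choice $\ell=m$ gives $s\asymp N^{-1/2}$.

### B. Convexity alone is not enough

By Cauchy's estimate, the energies in Theorem 3 satisfy $\partial_j^2V\le2Gs=O(1/\log n)$. Even a much stronger bound of this kind cannot replace regularity.

**Theorem 5.** *For infinitely many $n$ there is a smooth convex $V:\mathbb R^n\to\mathbb R$, with $\partial_j^2V\le6n^{-1/6}$ everywhere for all $j$, such that the Gibbs sampler for $e^{-V}$ on $\{0,1\}^n$ has $t_{\rm rel}\ge e^{cn^{1/3}}$.*

*Proof.* See Appendix F. ∎

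## VI. Conclusions

For weak sensors and a Gauss–Markov process, Gibbs sampling need not be myopic. The sampler on whole schedules mixes rapidly up to $\beta\asymp(1-a)/(s^2L)$, and this order is optimal in the worst case when $s$ is polynomially small. Our results assume a known model and MMSE estimation at each node. They do not cover strong sensors, finite-state chains, or the suboptimal Kalman-consensus filter used in [1].

## Appendix A: Proof of Lemma 1

**1) The extension.** Fix $(i,t)$, and let $Q$ be the inverse covariance of $(X(1),\dots,X(t))$. For $j=(k,\tau)\in\mathcal I_i(t)$, let $\tilde A_j$ have $H_k^{\mathsf T}H_k$ in diagonal block $\tau$ and zeros elsewhere. For other $j$, let $\tilde A_j=0$. The pair $(i,t)$ contributes $N^{-1}\operatorname{tr}(WP_{tt})$ to $f(x)$, where
$$P=\Big(Q+\sum_jx_j\tilde A_j\Big)^{-1}.$$
This extends $f$ to a rational function. It is convex on $[0,1]^n$ because inversion is operator convex.

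Let $A_j$ be the direct sum over $(i,t)$ of the matrices $Q^{-1/2}\tilde A_jQ^{-1/2}$. Then $d\le NT^2q\le n^2q$. Also $\|A_j\|\le s$, because the diagonal blocks of $Q^{-1}$ equal $I$.

Now let $\|z\|_x\le1/2$. For fixed $(i,t)$, put $\tilde M=Q+\sum x_j\tilde A_j$ and $Z=\sum z_j\tilde A_j$. The relative norm is invariant under real congruence, so $\|\tilde M^{-1/2}Z\tilde M^{-1/2}\|\le1/2$. In particular $P=(\tilde M+Z)^{-1}$ exists.

**2) Decay in time.** Write $Q=\Gamma^{\mathsf T}\Gamma$, where $(\Gamma y)_1=y_1$ and
$$(\Gamma y)_u=(I-FF^{\mathsf T})^{-1/2}(y_u-Fy_{u-1}),\qquad u\ge2 .$$
The subdiagonal part $\Gamma_1$ of $\Gamma$ has norm at most $a/\sqrt{1-a^2}$. Moreover $\|\Gamma^{-1}\|^2=\|Q^{-1}\|\le\sum_{u\in\mathbb Z}a^{|u|}=(1+a)/(1-a)$. Hence $\|\Gamma_1\Gamma^{-1}\|\le1/(1-a)$.

Let $\omega=1+(1-a)/10$ and $\Omega=\operatorname{diag}(\omega^uI)_{u\le t}$. Then
$$\Omega^{\pm1}\Gamma\Omega^{\mp1}=\big(I+(\omega^{\pm1}-1)\Gamma_1\Gamma^{-1}\big)\Gamma .$$
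Thus $\Omega Q\Omega^{-1}=Q+\Gamma^{\mathsf T}\mathcal E\Gamma$ with $\|\mathcal E\|\le0.21$. Block-diagonal matrices commute with $\Omega$, and $\|\Gamma\tilde M^{-1/2}\|\le1$. Therefore
$$\Omega P\Omega^{-1}=\tilde M^{-1/2}(I+\mathcal E')^{-1}\tilde M^{-1/2},\qquad\|\mathcal E'\|\le3/4 .$$
The diagonal blocks of $\tilde M^{-1}$ are at most $I$, so $\|P_{t\tau}\|\le4\omega^{-(t-\tau)}$.

**3) The gradient.** For $j=(k,\tau)$, the derivative $\partial_j\operatorname{tr}(WP_{tt})$ is either zero or $-\operatorname{tr}(WP_{t\tau}H_k^{\mathsf T}H_kP_{t\tau}^{\mathsf T})$. Averaging over $i$ and summing over $t\ge\tau$ gives
$$|\partial_jf(x+z)|\le16s\sum_{u\ge0}\omega^{-2u}\le\frac{100s}{1-a}.\qquad∎$$

## Appendix B: Proof of Lemma 2

We use two classical inequalities [20].

- *Prékopa–Leindler:* if nonnegative functions satisfy $\phi_3(\frac{g+g'}2)^2\ge\phi_1(g)\phi_2(g')$ for all $g,g'$, then $(\int\phi_3)^2\ge\int\phi_1\int\phi_2$.
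- *Brascamp–Lieb:* a density proportional to $e^{-\mathcal V}$ on a convex set, with $\nabla^2\mathcal V\succeq\kappa I$, satisfies $\operatorname{Var}\phi\le\kappa^{-1}\mathbb E|\nabla\phi|^2$.

We may assume $\epsilon>0$.

**1) Removing the field.** Draw $\sigma,\sigma'$ independently from any tilt. Let $S$ be the set on which they differ, and let $\tau=(\sigma-\sigma')/2$. Given $\sigma+\sigma'$, the law of $\tau\in\{\pm1\}^S$ is proportional to $e^{-\tau^{\mathsf T}J_S\tau}$. We have $\operatorname{Var}(u\cdot\sigma)=2\mathbb E(u\cdot\tau)^2$ and $\operatorname{Var}\sigma_j=2\mathbb P(j\in S)$. It therefore suffices to prove, for this conditional law and $u\in\mathbb R^S$, that $\mathbb E(u\cdot\tau)^2\le(1+10\epsilon)|u|^2$.

Write $2J_S$ as the Gram matrix of vectors $a_j$, so that $|a_j|^2\le2\epsilon$. Let $g$ be standard Gaussian with density $\varphi$. Put $\theta_j=a_j\cdot g$ and $\Pi(\theta)=\prod_{j\in S}\cos\theta_j$. Since $e^{-\tau^{\mathsf T}J_S\tau}=\mathbb E_ge^{i\theta\cdot\tau}$,
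$$\mathbb E(u\cdot\tau)^2=\frac{\mathbb E_g[-\partial_u^2\Pi]}{\mathbb E_g\Pi}.\tag{3}$$

**2) The contribution of large angles.** Let $\mathcal K=\{g:\max_j|\theta_j|\le\pi/4\}$. For any $S'\subseteq S$, put $\phi(g)=\varphi(g)\prod_{j\in S'}|\cos\theta_j|$. We claim that
$$\int_{\mathcal K^c}\phi\le\delta\int_{\mathcal K}\phi,\qquad\delta=1.5\epsilon/n^2 .\tag{4}$$

We have $\cos\theta\cos\theta'=\cos^2\frac{\theta-\theta'}2-\sin^2\frac{\theta+\theta'}2$. When $|\theta-\theta'|\le\pi/2$, its absolute value is at most the first term. Hence, if $(g-g')/2\in\mathcal K$,
$$\phi(g)\phi(g')\le e^{-|(g+g')/2|^2}\,\phi\big(\tfrac{g-g'}2\big)^2 .$$
Let $\mathcal C$ be a convex subset of a translate of $\mathcal K$, on which $|g|^2\ge\rho$. Prékopa–Leindler, applied to $\phi1_{\mathcal C}$, $\phi1_{-\mathcal C}$ and $e^{-\rho/2}\phi1_{\mathcal K}$, gives $\int_{\mathcal C}\phi\le e^{-\rho/2}\int_{\mathcal K}\phi$.

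We cover $\mathcal K^c$ by such sets using the perceptron iteration. Given $g\notin\mathcal K$, start from $g_0=0$. While $\pm a_j\cdot(g-g_0)>\pi/4$ for some $j$ and some sign, add $\pm\pi a_j/(8\epsilon)$ to $g_0$. Each step lowers $|g-g_0|^2$ by at least $\pi^2/(32\epsilon)$. The iteration therefore stops after some $k\ge1$ steps, with $g$ in the convex set
$$\{g'\in g_0+\mathcal K:\ |g'|^2-|g'-g_0|^2\ge k\pi^2/(32\epsilon)\}.$$
There are at most $(2n)^k$ possible values of $g_0$. So the ratio of the integrals in (4) is at most $\sum_{k\ge1}(2ne^{-\pi^2/(64\epsilon)})^k$. Since $e^{-\pi^2/(128\epsilon)}\le\min\{(2n)^{-3},5\epsilon\}$, this proves (4).

**3) Completing the proof.** Let $Z_0=\mathbb E_g[\Pi1_{\mathcal K}]$. On $\mathcal K$,
$$-\partial_u^2\Pi=\Pi\Big[\sum_ju_j^2\sec^2\theta_j-\Big(\sum_ju_j\tan\theta_j\Big)^2\Big]\le\Pi\sum_ju_j^2(1+2\theta_j^2).$$
The function $\Pi1_{\mathcal K}$ is even and log-concave in $g$. By Brascamp–Lieb, $\mathcal K$ contributes at most $(1+4\epsilon)|u|^2Z_0$ to the numerator of (3).

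Everywhere, $|\partial_u^2\Pi|\le\sum_{j,k}|u_ju_k|\prod_{l\ne j,k}|\cos\theta_l|$. Each of these products is at most $2\Pi$ on $\mathcal K$. By (4), $\mathcal K^c$ contributes at most $2n\delta|u|^2Z_0$, and the denominator is at least $(1-\delta)Z_0$. Finally, $(1+7\epsilon)/(1-1.5\epsilon)\le1+10\epsilon$. ∎

## Appendix C: Proof of Lemma 3

Let $\mu$ be the law of $x$. Fix $\theta$ with $b:=2\chi^2s\theta^2\le|\theta|$, and fix $\varepsilon>0$. For $m\in[0,1]^n$, define
$$Y(m)=\sum_j\big[\theta(m_j-\mathbb E_\mu x_j)+b\,m_j(1-m_j)\big]E_j,\qquad\Phi(m)=\operatorname{tr}e^{Y(m)}+\varepsilon\sum_jm_j(1-m_j).$$
The tilts $\mu_\zeta$ extend continuously to $\zeta\in[-\infty,\infty]^n$, where an infinite entry pins its coordinate. Let $m(\zeta)$ be the mean of $\mu_\zeta$. We claim that
$$\Xi(\zeta):=\mathbb E_{\mu_\zeta}\Phi(x)-\Phi(m(\zeta))\le0 .$$

Otherwise $\Xi$ has a positive maximum. Some coordinates of the maximizer are finite, since $\Xi=0$ at point masses. Restrict all indices to these coordinates. Let $\Sigma$ be their covariance and $D=\operatorname{diag}(D_j)$ its diagonal, and put
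$$\mathcal L=\sum_kD_k^{-1}\big(\partial_{\zeta_k}^2-(1-2m_k)\partial_{\zeta_k}\big).$$
Because $(x_k-m_k)^2=(1-2m_k)(x_k-m_k)+D_k$, this operator annihilates every expectation under $\mu_\zeta$, including $m(\zeta)$. The chain rule gives
$$\mathcal L\Xi=-\operatorname{tr}(\Lambda\nabla^2\Phi),\qquad\Lambda=\Sigma D^{-1}\Sigma .$$
Here $\Lambda\preceq\chi^2D$ and $\Lambda_{jj}\ge D_j$.

The second derivative of $\operatorname{tr}e^Y$ in a symmetric direction $Z$ is at most $\operatorname{tr}(e^YZ^2)$. With $Z_j=\partial Y/\partial m_j$,
$$\sum_{j,k}\Lambda_{jk}Z_jZ_k\preceq\chi^2\sum_jD_jZ_j^2\preceq4\chi^2s\theta^2\sum_jD_jE_j .$$
It follows that
$$\operatorname{tr}(\Lambda\nabla^2\Phi)\le\sum_jD_j\big[(4\chi^2s\theta^2-2b)\operatorname{tr}(e^YE_j)-2\varepsilon\big]<0 .$$
So $\mathcal L\Xi>0$, which is impossible at a maximum. This proves the claim.

Taking $\zeta=0$ and $\varepsilon\to0$ yields
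$$\mathbb E\operatorname{tr}\exp\Big(\theta\sum_j(x_j-\mathbb Ex_j)E_j\Big)\le d\,e^{2\chi^2s\theta^2}.$$
Markov's inequality with $\theta=\pm u/(4\chi^2s)$ finishes the proof. ∎

## Appendix D: Proof of Theorem 3

Put
$$K=300/\gamma,\qquad p=\lceil10\log(2nd)\rceil,\qquad r=\sqrt{Ksp}.$$
Then $nde^{-p}\le10^{-5}\gamma$. If $c$ is small enough, (2) gives
$$32p^2r^2\le1,\qquad\eta:=384e^{10}KGr^2\le\tfrac14,\qquad Gs\le\frac{\gamma}{400p}.\tag{5}$$

**1) Reduction to an improvement step.** For $\theta\in[0,1]$, let $\chi(\theta)\le n$ be the least constant for which the law proportional to $e^{-\theta V}$ is $\chi$-independent. Then $\chi(0)=1$. Replacing $\theta$ by $\theta'$ changes every tilted probability, and hence every variance, by a factor of at most $e^{|\theta-\theta'|(\max V-\min V)}$. So $\chi$ is continuous.

Each $\theta V$ is $(s,G,d)$-regular. It therefore suffices to show that *if $\mu$ is $3$-independent, then it is $(1+\gamma)$-independent*. We assume the former from now on.

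**2) Two copies.** Draw $x,x'$ independently from a tilt $\mu_\zeta$. Let $\bar x=(x+x')/2$, let $S=\{j:x_j\ne x_j'\}$, and let $\sigma=x-x'\in\{\pm1\}^S$. Then
$$\operatorname{Var}(u\cdot x)=\tfrac12\mathbb E(u\cdot\sigma)^2,\qquad\operatorname{Var}x_j=\tfrac12\mathbb P(j\in S).\tag{6}$$
Given $\bar x$, the law of $\sigma$ is proportional to $e^{-U(\sigma)}$, where
$$U(z)=V(\bar x+z/2)+V(\bar x-z/2),\qquad z\in\mathbb C^S .$$

In the rest of this appendix, for a vector $z\in\mathbb C^S$ we write
$$\|z\|=\|z/2\|_{\bar x}=\Big\|\sum_{j\in S}z_jE_j\Big\|,\qquad E_j=\tfrac12M(\bar x)^{-1/2}A_jM(\bar x)^{-1/2}.$$
We have $\|E_j\|\le s/2$. Since $\bar x_j=1/2$ on $S$, also $\sum_{j\in S}E_j\preceq I$. Cauchy–Schwarz then gives $\|z\|\le\|z\|_\infty$.

We next show that, for each $j$,
$$\mathbb P(\|\sigma\|>r\mid j\in S)\le8de^{-p}.\tag{7}$$
This probability does not depend on $\zeta_j$, so choose $\zeta_j$ to make $x_j$ unbiased. Let $\bar m$ be the resulting mean of $x$. Lemma 3, applied to the matrices $M(\bar m)^{-1/2}A_kM(\bar m)^{-1/2}$, gives
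$$\mathbb P(\|x-\bar m\|_{\bar m}\ge r/2)\le2de^{-r^2/(288s)}\le2de^{-p}.$$
If neither copy has this deviation, then $M(\bar x)\succeq M(\bar m)/2$, and so $\|\sigma\|\le r$. As $\mathbb P(j\in S)=1/2$, (7) follows.

In steps 3–6 we fix $\bar x$ with $S\ne\emptyset$.

**3) Splitting the even energy.** The function $U$ is even and holomorphic near $\{\|z\|\le1/2\}$, and $|\partial_jU|\le G$ on that set. Expand it in homogeneous polynomials as $U=\sum_{k\ge0}U_{2k}$. These have real coefficients, and Cauchy's estimate gives
$$|\partial_jU_{2k}(z)|\le G(2\|z\|)^{2k-1},\qquad k\ge1.\tag{8}$$
Write $U_2(z)=z^{\mathsf T}Jz/2$. Convexity gives $J\succeq0$, and (8) at $z=e_j$ gives $J_{jj}\le Gs$.

Let $R=\sum_{k=2}^pU_{2k}$. For a sign vector with $\|\sigma\|\le r$, Euler's identity, (8) and (5) give
$$|U(\sigma)-U(0)-U_2(\sigma)-R(\sigma)|\le nG\sum_{k>p}(2r)^{2k-1}\le ne^{-p}.\tag{9}$$
For all complex $z$, the inequality $y^k\le k!\,e^y$ gives
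$$\|\nabla R(z)\|_\infty\le Ge^{\|z\|/r}\sum_{k=2}^p(2k-1)!\,(2r)^{2k-1}\le\alpha e^{\|z\|/r},\qquad\alpha:=96Gr^3.\tag{10}$$
Here successive terms of the sum have ratio at most $16p^2r^2\le1/2$.

**4) The backward heat flow.** Let $\xi_t$ be standard Brownian motion in $\mathbb R^S$. Since $\sum E_j^2\preceq sI$, the bound for Gaussian matrix series [14] reads
$$\mathbb E\operatorname{tr}\exp\Big(\theta\sum_j\xi_{t,j}E_j\Big)\le de^{\theta^2ts/2}.$$
The trace is a submartingale. This bound and Doob's inequality give
$$\mathbb Ee^{p\|\xi_t\|/r}\le e^p\quad(t\le K),\qquad\mathbb P\Big(\sup_{t\le K}\|\xi_t\|\ge2r\Big)\le2de^{-2p}.\tag{11}$$

Define $\psi_1(t,z)=\mathbb ER(z+i\xi_t)$ and, for $m\ge2$,
$$\psi_m(t,z)=\frac12\sum_{k+l=m}\int_0^t\mathbb E\,(\nabla\psi_k\cdot\nabla\psi_l)(\tau,z+i\xi_{t-\tau})\,d\tau ,$$
where $k,l\ge1$ and the dot product is bilinear. These are polynomials with real coefficients, even in $z$. Averaging over $i\xi_t$ acts on polynomials as $e^{-t\triangle/2}$, where $\triangle$ is the Laplacian. Hence $\Psi=\sum_{m=1}^p\psi_m$ satisfies $\Psi(0,\cdot)=R$ and
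$$\partial_t\Psi+\tfrac12\triangle\Psi-\tfrac12\nabla\Psi\cdot\nabla\Psi=\mathrm{Err}:=-\frac12\sum_{k,l\le p,\ k+l>p}\nabla\psi_k\cdot\nabla\psi_l.\tag{12}$$

Let $\Phi_m(t,z)=\mathbb Ee^{m\|z+i\xi_t\|/r}$. Let $c_1=1$ and $c_m=\sum_{k+l=m}c_kc_l\le4^{m-1}$ be the Catalan numbers. We claim that, for all complex $z$,
$$\|\nabla\psi_m(t,z)\|_\infty\le b_m(t)\Phi_m(t,z),\qquad b_m(t):=c_m\alpha(e\alpha t/r)^{m-1}.\tag{13}$$
For $m=1$ this follows from (10). A shift of $z$ of seminorm at most $r/m$ multiplies $\Phi_m$ by at most $e$. So whenever (13) holds, Cauchy's estimate gives
$$|v\cdot\nabla\partial_j\psi_m(t,z)|\le\frac{em}r\|v\|_\infty\,b_m(t)\Phi_m(t,z)\qquad(v\in\mathbb C^S).\tag{14}$$

For the induction step, write
$$\partial_j\psi_m(t,z)=\sum_{k+l=m}\int_0^t\mathbb E\,(\nabla\psi_k\cdot\nabla\partial_j\psi_l)(\tau,z+i\xi_{t-\tau})\,d\tau .$$
Apply (13) to $\psi_k$ and (14) to $\psi_l$. Hölder's inequality gives $\Phi_k\Phi_l\le\Phi_m$, and $\mathbb E\Phi_m(\tau,z+i\xi_{t-\tau})=\Phi_m(t,z)$. Therefore
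$$|\partial_j\psi_m(t,z)|\le\alpha(e\alpha/r)^{m-1}\Phi_m(t,z)\sum_{k+l=m}l\,c_kc_l\int_0^t\tau^{m-2}d\tau .$$
Since $l\le m-1$, this proves (13).

Now let $t\le K$, $\|z\|\le8r$ and $m\le p$. By (11) and Jensen's inequality, $\Phi_m\le e^{9m}$. As $\eta=4e^{10}\alpha K/r$, we get $b_m\Phi_m\le r\eta^m/(4eK)$. Sum over $m$ in (13) and (14), and use (5). For real $z$ this gives
$$\|\nabla\Psi\|_\infty\le\frac rK,\qquad\|\nabla^2\Psi\|_{\rm op}\le\frac1{4K},\qquad K|\mathrm{Err}|\le ne^{-p}.\tag{15}$$
For the middle bound, (14) controls the absolute row sums, which dominate the operator norm of a symmetric matrix.

**5) The remainder as a Gaussian average.** Let $\varphi_K$ be the density of $\mathcal N(0,KI)$, let $\mathcal D=\{y\in\mathbb R^S:\|y\|\le4r\}$, and put
$$\mathcal G(\sigma)=\int_{\mathcal D}e^{-\Psi(K,y)}\varphi_K(y-\sigma)\,dy .$$
Fix a sign vector with $\|\sigma\|\le r$. Let $Y_t=\sigma+\xi_t$, let $\tau$ be the first time at which $\|Y_t\|\ge8r$, and let $\mathcal A=\{\tau>K,\ Y_K\in\mathcal D\}$.

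Given $Y_K=y\in\mathcal D$, the path has the law of $(1-\frac tK)\sigma+\frac tKy+\xi_t-\frac tK\xi_K$. So (11) gives
$$(1-2de^{-2p})\,\mathcal G(\sigma)\le\mathbb E\big[e^{-\Psi(K,Y_K)}1_{\mathcal A}\big]\le\mathcal G(\sigma).$$

By Itô's formula and (12), on $\{\tau>K\}$,
$$e^{-\Psi(K,Y_K)}=e^{-R(\sigma)-\int_0^K\mathrm{Err}\,dt}\,\mathcal Z,\qquad\mathcal Z=\exp\Big(-\int_0^{K\wedge\tau}\nabla\Psi\cdot d\xi-\frac12\int_0^{K\wedge\tau}|\nabla\Psi|^2dt\Big).$$
The integrand is bounded, so $\mathcal Z$ is the density of a probability measure $\mathbb Q$. By Girsanov's theorem and (15), under $\mathbb Q$ the process $Y_t-\sigma$ is a Brownian motion plus a displacement of seminorm at most $r$. Hence $\mathbb Q(\mathcal A)\ge1-2de^{-2p}$ by (11).

Combining these facts with (9) and (15), we obtain
$$\big|\log\mathcal G(\sigma)+U(\sigma)-U(0)-U_2(\sigma)\big|\le3nde^{-p}\qquad\text{whenever }\|\sigma\|\le r.\tag{16}$$

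**6) The variance given the midpoint.** Let $\nu(\sigma)\propto e^{-U_2(\sigma)}\mathcal G(\sigma)$ on $\{\pm1\}^S$. A tilt $\nu_{\zeta'}$ is the first marginal of the joint law proportional to
$$\exp\Big(-U_2(\sigma)+(\zeta'+y/K)\cdot\sigma-\frac{|y|^2}{2K}-\Psi(K,y)\Big)1_{\mathcal D}(y).$$
By Lemma 2 and (5), the covariance $\Sigma_y$ of $\sigma$ given $y$ satisfies
$$\Sigma_y\preceq(1+10Gs)\operatorname{diag}\Sigma_y\preceq2I .$$
The negative log-density of $y$ on the convex set $\mathcal D$ has Hessian
$$K^{-1}I+\nabla^2\Psi-K^{-2}\Sigma_y\succeq(2K)^{-1}I .$$
The gradient of $\mathbb E[u\cdot\sigma\mid y]$ is $\Sigma_yu/K$. By Brascamp–Lieb, its variance is at most $(4/K)\,\mathbb Eu^{\mathsf T}\Sigma_yu$. The law of total variance now gives
$$\operatorname{Var}(u\cdot\sigma)\le(1+4/K)(1+10Gs)\sum_ju_j^2\operatorname{Var}\sigma_j .$$
Thus $\nu$ is $(1+\gamma/8)$-independent.

Since $\Psi$ is even, $\nu$ has mean zero. Lemma 3, applied to $(1+\sigma)/2$, gives $\nu(\|\sigma\|>r)\le2de^{-p}$. By (16), after conditioning on $\{\|\sigma\|\le r\}$, the true law of $\sigma$ and $\nu$ differ pointwise by a factor of at most $\exp(6nde^{-p})$. Therefore
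$$\mathbb E\big[(u\cdot\sigma)^21_{\{\|\sigma\|\le r\}}\,\big|\,\bar x\big]\le\frac{\exp(6nde^{-p})(1+\gamma/8)}{1-2de^{-p}}\sum_{j\in S}u_j^2\le\Big(1+\frac\gamma2\Big)\sum_{j\in S}u_j^2.\tag{17}$$

**7) Completing the proof.** On $\{\|\sigma\|>r\}$, use $(u\cdot\sigma)^2\le n\sum_{j\in S}u_j^2$. Then (6), (7) and (17) give
$$\operatorname{Var}(u\cdot x)\le\big(1+\gamma/2+8nde^{-p}\big)\sum_ju_j^2\operatorname{Var}x_j .$$
By step 1, $\mu$ is $(1+\gamma)$-independent.

Pinnings are limits of tilts. So after any pinning, the correlation matrix of the free coordinates has largest eigenvalue at most $1+\gamma$. Under this condition, the local-to-global theorem of [4] bounds the spectral gap below by
$$\frac1n\prod_{k=1}^{n-1}\Big(1-\frac\gamma k\Big)\ge\frac{1-\gamma}n\prod_{k=2}^{n-1}\Big(1-\frac1k\Big)^\gamma\ge\frac1{2n^{1+\gamma}}.\qquad∎$$

## Appendix E: Proof of Theorem 4

**1) The network.** The state consists of $k_0=\lceil1/(1-a)\rceil$ blocks $X_0,\dots,X_{k_0-1}\in\mathbb R^\ell$. The block $X_0(t)$ is i.i.d. standard Gaussian, and
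$$X_k(t+1)=aX_{k-1}(t)+\sqrt{1-a^2}\,w_k(t),\qquad k\ge1,$$
with standard Gaussian $w_k(t)$. Thus $\|F\|\le a$.

Let $(e_i)$ be the standard basis of $\mathbb R^\ell$ and $(u_i)$ a normalized Hadamard basis, so that $(e_i\cdot u_j)^2=1/\ell$. For each of these $2\ell$ vectors $v$, install $2m$ sensors that measure $\sqrt s\,v\cdot X_0(t)$ in unit noise.

Let $P_t$ be the posterior covariance of $X_0(t)$. It depends only on the activations in slot $t$, and $f=\text{const}+\sum_t\kappa_t\operatorname{tr}P_t$ for constants $\kappa_t$. So the slots are independent under $\pi_\beta$. Since $T\ge k_0$,
$$\kappa:=\kappa_1=\sum_{k<k_0}a^{2k}\ge\frac{1-e^{-2}}{2(1-a)}.$$
Put $\rho=1+2ms=9/8$, $\lambda=\kappa s/\rho^2$ and $b=\beta\kappa s^2/\rho^3$. The hypothesis on $\beta$ gives $b\ge2\pi^2/\log m$. Hence $\eta:=e^{-\pi^2/b}\ge m^{-1/2}$.

**2) The energy of slot 1.** Let $m+\alpha_i$ and $m+\alpha_i'$ be the numbers of active sensors along $e_i$ and $u_i$. Define
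$$\theta=\frac1\ell\sum_i\alpha_i',\qquad y_i=\alpha_i+\theta,\qquad y_i'=\alpha_i'-\theta .$$
Both bases resolve the identity, so $P_1^{-1}=\rho I+sY\succeq I$, where
$$Y=\sum_iy_ie_ie_i^{\mathsf T}+\sum_iy_i'u_iu_i^{\mathsf T}.$$
Up to a constant, slot 1 contributes
$$\beta\kappa\operatorname{tr}\big[(\rho I+sY)^{-1}-\rho^{-1}I+\rho^{-2}sY\big]=b\operatorname{tr}Y^2-bs\operatorname{tr}\big[Y^3(\rho I+sY)^{-1}\big]$$
to $\beta h$. Since $\sum y_i'=0$, we have $\operatorname{tr}Y^2=\sum(y_i^2+y_i'^2)$. By the triangle inequality for the Schatten 3-norm, the last term has absolute value at most $4bs\sum(|y_i|^3+|y_i'|^3)$.

**3) Comparing three values of $\theta$.** The multiplicities satisfy
$$1-\alpha^2/m\le\binom{2m}{m+\alpha}\Big/\binom{2m}m\le1 .$$
Define
$$w_+(y)=e^{-b(y^2-4s|y|^3)}1_{\{|y|\le m+1\}},\qquad w_-(y)=\Big(1-\frac{(|y|+1)^2}m\Big)_+e^{-b(y^2+4s|y|^3)}.$$
For a common constant $Z$ and each $k\in\{0,1\}$,
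$$\pi_\beta(\theta=\tfrac12)\le\frac1Z\Big(\sum_{\mathbb Z+1/2}w_+\Big)^{2\ell},\qquad\pi_\beta(\theta=k)\ge\frac1{Z\ell\sqrt m}\Big(\sum_{\mathbb Z}w_-\Big)^{2\ell}.\tag{18}$$
The factor $1/(\ell\sqrt m)$ pays for the constraint $\sum y_i'=0$. To see this, take the $y_i'$ i.i.d. with the symmetric weights $w_-$. A sum of $\ell/2$ of them takes at most $\ell\sqrt m$ values. By Cauchy–Schwarz, the two half-sums cancel with probability at least $1/(\ell\sqrt m)$.

Let $\Theta_t=\sum_{y\in\mathbb Z+t}e^{-by^2}$. Poisson summation and Jacobi's triple product give $\Theta_0\ge\max\{1,\sqrt{\pi/b}\}$ and
$$\frac{\Theta_{1/2}}{\Theta_0}=\prod_{k\ge1}\Big(\frac{1-\eta^{2k-1}}{1+\eta^{2k-1}}\Big)^2\le e^{-4\eta}.$$

On the support of $w_+$ we have $4s|y|\le1/2$. Hence both $w_+(y)-e^{-by^2}$ and $e^{-by^2}-w_-(y)$ are at most
$$\big(4bs|y|^3+(|y|+1)^2/m\big)e^{-by^2/2}.$$
Over $\mathbb Z$ or $\mathbb Z+\frac12$, this sums to at most $C(1+b^{-3/2})/m\le\varepsilon\Theta_0$, where $\varepsilon=C(1+1/b)/m$.

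Here $\varepsilon=O(\log m/m)=o(\eta)$. So for large $m$, the ratio of the two sums in (18) is at most $(e^{-4\eta}+\varepsilon)/(1-\varepsilon)\le e^{-\eta}$.

**4) The bottleneck.** One step changes $\theta$ by at most $1/\ell$, and $\ell$ is even. So the chain can leave $\{\theta<1/2\}$ only by entering $\{\theta=1/2\}$. Using the indicator of the former set as a test function gives
$$\frac1{t_{\rm rel}}\le\frac{2\pi_\beta(\theta=1/2)}{\min_{k\in\{0,1\}}\pi_\beta(\theta=k)}\le2\ell\sqrt m\,e^{-2\ell\eta}\le Ne^{-2\ell/\sqrt m}.\tag{19}$$
Finally, $\ell\ge m$ implies $2\ell/\sqrt m\ge N^{1/4}$. ∎

## Appendix F: Proof of Theorem 5

Let $\ell=m$ be a large power of two, and put $n=4m^2$ and $b=m^{-1/3}$. Regard $\theta,y_i,y_i'$ from Appendix E as affine functions on $\mathbb R^n$, and set
$$V=b\sum_{i=1}^\ell\Big[y_i^2-\frac{\cos2\pi y_i}{2\pi^2}+y_i'^2\Big].$$
The function $y^2-\cos(2\pi y)/(2\pi^2)$ has second derivative in $[0,4]$. Hence $V$ is convex and $\partial_j^2V\le4b\le6n^{-1/6}$.

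On the cube, $\cos2\pi y_i=\cos2\pi\theta$. So (18) holds for $e^{-V}$, with an extra factor $e^{-b\ell/\pi^2}$ in its first bound. The ratio of the two sums is at most $(1+\varepsilon)/(1-\varepsilon)$, where now $\varepsilon=O(m^{-2/3})$. The first inequality in (19) gives
$$\frac1{t_{\rm rel}}\le2m^{3/2}\exp\big(Cm^{1/3}-m^{2/3}/\pi^2\big)\le e^{-cn^{1/3}}$$
for large $m$. ∎
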